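\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}

\title{A Short Proof of Ivanov's Second-Order Karush--Kuhn--Tucker Conditions for Vector Problems with Continuously Differentiable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order multiplier rule for weak local minimizers of vector problems with C$^1$ data was established in [V.\,I. Ivanov, arXiv:1408.2614]. It assumes the Abadie constraint qualification and a second-order qualification of Zangwill type.

This note gives a short proof of the rule under the same hypotheses. One mean-value estimate along a family of parabolas, degenerate ones included, replaces the separate first-order and second-order arguments. Apart from elementary calculus, only Motzkin's theorem of the alternative is used.
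\end{abstract}

\section{Introduction}

Must a second-order multiplier rule be proved twice, once along rays and once along parabolas? A ray is a parabola with zero initial velocity, so one argument ought to be enough. We show that it is enough for the main theorem of Ivanov \cite{iva14}.

Second-order Karush--Kuhn--Tucker (KKT) conditions under second-order constraint qualifications (CQ) were obtained for twice differentiable problems by Ben-Tal \cite{bt80}, Kawasaki \cite{kaw88}, and Aghezzaf and Hachimi \cite{agh99}, among others. Ginchev and Ivanov \cite{gi08} treated scalar problems whose data are only continuously differentiable. Ivanov \cite{iva13,iva14} then studied the vector problem

\bigskip\noindent
Minimize $\quad f(x)\quad$ subject to $\quad g_i(x)\le 0,\; i=1,\dots,m,$\hfill (VP)
\bigskip

\noindent
where $X\subset\R^s$ is open, $f:X\to\R^n$ and $g_i:X\to\R$. Later work under second-order conditions of Abadie type is due to Feng and Li \cite{fen18} for C$^1$ data, to Xiao, Tuyen, Yao and Wen \cite{xia17} for locally Lipschitz data, and to Tuyen \cite{tuy25} for C$^{1,1}$ data.

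The proof of the multiplier rule \cite[Theorem 2]{iva14} has three parts. One linear system is excluded by computing first and second derivatives along an approximating sequence of parabolas. Another is excluded by a quoted first-order optimality theorem. A lemma on a pair of dual linear programs then joins the two facts. Xiao et al.\ reach the primal conditions by another route. They pass from the Zangwill type CQ to second-order tangent sets by a diagonal construction, and prove separate first-order and second-order theorems, each with its own lemma \cite[Proposition 3.1, Theorems 4.1 and 4.2]{xia17}. The proof of \cite[Theorem 3.7]{tuy25} also calls on a separate first-order theorem. These comparisons and all statement numbers refer to the arXiv versions; we have not examined the proofs in \cite{fen18}.

Here we work with one linear system and one family of points,
\[
\bar x+tvd+\tfrac12t^2w,\qquad v\in\{0,1\}.
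\]
A single estimate (Proposition \ref{descent}) shows that every objective decreases at these points. The estimate is locally uniform in $w$, so the two CQs are needed only to supply one feasible point of the family. No first-order optimality theorem, second-order tangent set, diagonal sequence or auxiliary linear program is required. The argument also gives the primal theorem and the scalar corollary of \cite{iva14}.

Several ingredients are borrowed. The use of the mean-value theorem between a line and a parabola, and the check of feasibility along the parabola, come from \cite{gi08,iva13,iva14}. The homogenizing variable $v$ and the corresponding alternative appear in \cite[Lemma 1]{iva13} and \cite{iva14}, and Motzkin's theorem produces the multipliers in \cite{tuy25}. The Abadie CQ is viewed as a second-order CQ in the zero direction in \cite{xia17,tuy25}. Allowing a degenerate value of a scalar parameter is also the idea behind Penot's projective tangent sets \cite{pen98}. Our contribution is the reduction of the proof to the one estimate.

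\bigskip
We close this section by fixing the terminology. Let $S$ be the feasible set of (VP), let $\bar x\in S$, and put $I=\{i\mid g_i(\bar x)=0\}$. A strict inequality between vectors is meant in every component.

\begin{definition}
The point $\bar x$ is a weak local minimizer if it has a neighbourhood $U\subset X$ in which no feasible $x$ satisfies $f(x)<f(\bar x)$.
\end{definition}

\begin{definition}
A vector $d\in\R^s$ is a critical direction if none of the numbers $\nabla f_j(\bar x)d$, $j=1,\dots,n$, and $\nabla g_i(\bar x)d$, $i\in I$, is positive. For such $d$ we write
\[
J=\{j\mid \nabla f_j(\bar x)d=0\},\qquad K=\{i\in I\mid\nabla g_i(\bar x)d=0\}.
\]
\end{definition}

\begin{definition}
For a real function $h$ differentiable at $\bar x$, put
\[
h''(\bar x,d)=\lim_{t\to+0}2t^{-2}\,[h(\bar x+td)-h(\bar x)-t\nabla h(\bar x)d].
\]
This derivative is said to exist when the limit exists and is finite.
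\end{definition}

\section{The constraint qualifications and descent along parabolas}

Fix $\bar x\in S$ and a critical direction $d$. The smoothness hypotheses of \cite{iva14} are
\[
\left.
\begin{array}{l}
\text{continuity at $\bar x$ of $g_i$ for $i\notin I$;}\\
\text{continuous differentiability of all $f_j$, and of $g_i$ for $i\in I$;}\\
\text{existence of $f_j''(\bar x,d)$ for $j\in J$, and of $g_i''(\bar x,d)$ for $i\in K$.}
\end{array}\right\}\tag{C}
\]
The constraint qualifications involve the sets
\begin{align*}
A&=\{z\in\R^s\mid g_i(\bar x+td+\tfrac12t^2z)\le0\text{ for all }i\in K\text{ and all small }t>0\},\\
B&=\{z\in\R^s\mid \nabla g_i(\bar x)z+g_i''(\bar x,d)\le0\text{ for all }i\in K\},\\
T&=\{u\in\R^s\mid \bar x+\tau_ku_k\in S\text{ for some sequences }\tau_k\to+0,\ u_k\to u\},\\
L&=\{u\in\R^s\mid \nabla g_i(\bar x)u\le0\text{ for all }i\in I\}.
\end{align*}
Ivanov's second-order Zangwill CQ is the equality $B=\cl A$, and the Abadie CQ is the equality $L=T$. We shall need only the inclusions $B\subset\cl A$ and $L\subset T$.

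\begin{proposition}\label{descent}
Let $h:X\to\R$ be continuously differentiable, with $\nabla h(\bar x)d\le0$. If $\nabla h(\bar x)d=0$, assume that $c=h''(\bar x,d)$ exists; otherwise let $c$ be any real number. Suppose that $u\in\R^s$ and $v\in\{0,1\}$ satisfy $\nabla h(\bar x)u+vc<0$. Then there is $\varepsilon>0$ such that
\[
h(\bar x+tvd+\tfrac12t^2w)<h(\bar x)\quad\text{whenever}\quad 0<t<\varepsilon,\ \ \|w-u\|<\varepsilon .
\]
\end{proposition}

\begin{proof}
For small $t>0$ and $w$ near $u$, the mean-value theorem gives a point $\xi$ between $\bar x+tvd$ and $\bar x+tvd+\frac12t^2w$ with
\[
2t^{-2}[h(\bar x+tvd+\tfrac12t^2w)-h(\bar x)]=\nabla h(\xi)w+2t^{-2}[h(\bar x+tvd)-h(\bar x)].
\]
Let $t\to+0$ and $w\to u$ jointly. Then $\xi\to\bar x$, so the first term on the right tends to $\nabla h(\bar x)u$. The second tends to $vc$, unless $v=1$ and $\nabla h(\bar x)d<0$, when it tends to $-\infty$. In either event the limit of the sum is negative.
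\end{proof}

The next example shows why the degenerate value $v=0$ has to be admitted: both CQs may hold although no parabola with initial velocity $d$ is feasible.

\begin{example}
Take the single constraint $g(x_1,x_2)=x_1^2-|x_2|^{3/2}$, with $\bar x=(0,0)$ and $d=(1,0)$. If $u_2\ne0$, then $g(tu)<0$ for small $t>0$. Since $T$ is closed, $T=\R^2=L$. On the other hand, $\nabla g(\bar x)=0$, $g''(\bar x,d)=2$, and $g(td+\frac12t^2z)=t^2+O(t^3)$ for each $z$. Hence $A=B=\emptyset$.
\end{example}

\section{Second-order KKT conditions for a weak local minimizer}

Put $a_j=f_j''(\bar x,d)$ for $j\in J$ and $b_i=g_i''(\bar x,d)$ for $i\in K$. For $j\notin J$ and $i\in I\setminus K$, let $a_j$ and $b_i$ be arbitrary real numbers, for instance zero. Consider the following system in $(u,v)\in\R^s\times\R$:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\nabla f_j(\bar x)u+va_j<0, & j=1,\dots,n,\\
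\nabla g_i(\bar x)u+vb_i\le0, & i\in I,\\
v\ge0.
\end{array}\right.
\end{equation}

\begin{theorem}[Primal conditions]\label{primal}
Assume {\rm (C)} for a weak local minimizer $\bar x$ of {\rm (VP)} and a critical direction $d$. If $B\subset\cl A$, then \eqref{sys} has no solution with $v>0$. If $L\subset T$, then it has no solution with $v=0$.
\end{theorem}

\begin{proof}
Let $(u,v)$ be a solution for which the corresponding inclusion holds. After scaling, $v\in\{0,1\}$. By Proposition \ref{descent}, applied to each $f_j$, there is $\varepsilon>0$ such that all the points
\begin{equation}\label{pts}
x(t,w)=\bar x+tvd+\tfrac12t^2w,\qquad 0<t<\varepsilon,\quad\|w-u\|<\varepsilon,
\end{equation}
lie in $U$ and satisfy $f(x(t,w))<f(\bar x)$. For a contradiction, it suffices to find a feasible one.

If $v=0$, then $u\in L\subset T$. The feasible points $\bar x+\tau_ku_k=x(\sqrt{2\tau_k},u_k)$ from the definition of $T$ are among \eqref{pts} for large $k$.

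If $v=1$, then $u\in B\subset\cl A$. Fix $w\in A$ with $\|w-u\|<\varepsilon$. For small $t>0$ we have $g_i(x(t,w))\le0$ for every $i$. This holds for $i\in K$ because $w\in A$, and for $i\notin I$ by continuity. It holds for $i\in I\setminus K$ because $g_i(x(t,w))=t\nabla g_i(\bar x)d+o(t)$ and $\nabla g_i(\bar x)d<0$.
\end{proof}

We use Motzkin's theorem \cite[p.~28]{man69} in the following form. \emph{Let $p_1,\dots,p_n$, $n\ge1$, and $q_1,\dots,q_r$ be vectors in $\R^N$. If no $y\in\R^N$ satisfies $p_j\cdot y<0$ for all $j$ and $q_i\cdot y\le0$ for all $i$, then $\sum\lambda_jp_j+\sum\mu_iq_i=0$ for some nonnegative numbers $\lambda_j$, $\mu_i$, with the $\lambda_j$ not all zero.}

The main theorem of \cite{iva14} now follows.

\begin{theorem}[Dual conditions; Ivanov]\label{dual}
Assume {\rm (C)} for a weak local minimizer $\bar x$ of {\rm (VP)} and a critical direction $d$. Let $B\subset\cl A$ and $L\subset T$. Then there are nonnegative vectors $\lambda\in\R^n\setminus\{0\}$ and $\mu\in\R^m$ for which the Lagrange function $\mathcal L=\sum_j\lambda_jf_j+\sum_i\mu_ig_i$ satisfies
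\begin{equation}\label{kkt}
\begin{gathered}
\mu_ig_i(\bar x)=0,\quad i=1,\dots,m,\qquad \nabla\mathcal L(\bar x)=0,\\
\mathcal L''(\bar x,d)=\sum_{j\in J}\lambda_jf_j''(\bar x,d)+\sum_{i\in K}\mu_ig_i''(\bar x,d)\ge0.
\end{gathered}
\end{equation}
Moreover, $\lambda_j=0$ for $j\notin J$ and $\mu_i=0$ for $i\notin K$.
\end{theorem}

\begin{proof}
By Theorem \ref{primal}, the system \eqref{sys} has no solution. Motzkin's theorem gives nonnegative numbers $\lambda_j$, $\mu_i$ $(i\in I)$ and $\nu$, with $\lambda\ne0$, such that
\[
\sum_{j=1}^n\lambda_j\bigl(\nabla f_j(\bar x),a_j\bigr)+\sum_{i\in I}\mu_i\bigl(\nabla g_i(\bar x),b_i\bigr)=(0,\nu).
\]
Set $\mu_i=0$ for $i\notin I$. The first line of \eqref{kkt} then holds. Since $d$ is critical, $0=\nabla\mathcal L(\bar x)d$ is a sum of nonpositive terms, so $\lambda$ vanishes outside $J$ and $\mu$ vanishes outside $K$. Consequently $\mathcal L''(\bar x,d)$ exists and equals $\sum_{j\in J}\lambda_ja_j+\sum_{i\in K}\mu_ib_i=\nu\ge0$.
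\end{proof}

With one objective, the Abadie CQ can be weakened to the Guignard CQ $L=\cl\conv T$, as in \cite[Corollary 1]{iva14}.

\begin{corollary}[Dual conditions in the scalar case]
For $n=1$, Theorem \ref{dual} remains true with $L\subset\cl\conv T$ in place of $L\subset T$.
\end{corollary}

\begin{proof}
Only a solution $(u,0)$ of \eqref{sys} has to be excluded anew. Such a $u$ lies in $\cl\conv T$ but not in the closed convex set $\{y\mid\nabla f(\bar x)y\ge0\}$. Hence some $u'\in T$ has $\nabla f(\bar x)u'<0$. The case $v=0$ in the proof of Theorem \ref{primal} uses only these two properties, and applied to $u'$ it gives a contradiction.
\end{proof}

\begin{remark}
Theorem 1 of \cite{iva14} states that, under {\rm (C)} and $B=\cl A$, no $z\in B$ satisfies $\nabla f_j(\bar x)z+f_j''(\bar x,d)<0$ for all $j\in J$. This is contained in Theorem \ref{primal}. Given such a $z$, choose the free constants $a_j$, $b_i$ so negative that $(z,1)$ solves \eqref{sys}.
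\end{remark}

\begin{remark}
The linear programs in \cite[Lemma 1]{iva14} contain $f_j''(\bar x,d)$ for all $j$ and $g_i''(\bar x,d)$ for all $i\in I$. Outside $J$ and $K$, Conditions {\rm (C)} do not guarantee that these exist: consider $-x+|x|^{3/2}$ at $\bar x=0$ with $d=1$. The free constants avoid this difficulty. Since the corresponding multipliers vanish, \eqref{kkt} is the conclusion of \cite[Theorem 2]{iva14} with those terms omitted.
\end{remark}

\begin{remark}
If $B\ne\emptyset$, the Abadie CQ can be dropped from Theorem \ref{dual}. Take $z\in B$ and choose the free $b_i$ so that $\nabla g_i(\bar x)z+b_i\le0$ for all $i\in I$. If $(u,0)$ solved \eqref{sys}, then so would $(z+Mu,1)$ for large $M$, contrary to the first assertion of Theorem \ref{primal}. If $B=\emptyset$, it cannot be dropped: for $f(x)=x$, $g(x)=x^2$, $\bar x=0$ and $d=-1$, we have $A=B=\emptyset$ and there are no multipliers with $\lambda\neq0$.
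\end{remark}

\end{document}
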